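\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\proj}{Pr}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for the alternating direction method of multipliers
for finding the distance between ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short self-contained proof of Dolgopolik's theorem that the alternating direction method of multipliers
(ADMM) with automatic penalty adjustments converges to a pair of closest points of two ellipsoids. In a suitable
orthonormal basis, one iteration replaces two errors by their weighted mean. The convexity of the square then yields
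a measure of the error that is eventually nonincreasing, although the penalty parameter varies. No accumulated
perturbations have to be estimated, and the summability assumption of the theorem can be weakened to the convergence
of the penalty parameters to a positive limit. The two identities behind this argument also give brief proofs of
Dolgopolik's convergence results for the nonconvex problem of finding the distance between the boundaries of two
ellipsoids.
\end{abstract}

\section{Introduction}

The speed of the alternating direction method of multipliers (ADMM) is sensitive to its penalty parameter, which is
therefore often adjusted during the computation \cite{Boyd,HeYangWang}. Dolgopolik \cite{Dolgopolik} applied such a
method to the problem of finding the distance between two ellipsoids. His main convergence theorem
\cite[Theorem~1]{Dolgopolik} states that the whole primal-dual sequence converges to a solution, provided the relative
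changes of the penalty parameter are summable. It is proved there by a reduction to a theorem of He, Yang, and Wang
\cite{HeYangWang} on monotone variational inequalities, which contains all of the convergence analysis.

Other general results can be used for the same purpose. The most direct argument that we know of is that of Lorenz
and Tran-Dinh \cite[Section~3]{LorenzTranDinh}, who extended Svaiter's analysis \cite{Svaiter} of the
Douglas--Rachford method to variable stepsizes. After deriving a descent inequality, they bound the iterates by means
of an infinite product, sum the errors caused by the changes of the stepsize, pass to the limit in two monotone
inclusions, and conclude by quasi-Fej\'er monotonicity. Atenas, Bauschke, Dao, and Tam \cite{Atenas} treat variable
stepsizes by relocating the fixed points of the iteration map, while Lin, Goulart, and Furieri \cite{Lin} obtain
convergence of residuals and objective values for diagonal penalty matrices. These papers cover far more general
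problems than ours. In each of them a change of the parameter produces a perturbation, and a summability assumption
controls the total effect of these perturbations.

Our purpose is to show that for ellipsoids no such perturbation analysis is needed. We diagonalise the Hessian of the
objective function and use only the fact that the square of a weighted mean does not exceed the weighted mean of the
squares. The resulting inequality has a margin in the multiplier error that absorbs small changes of the penalty
parameter. It shows at once that the error is eventually nonincreasing, that the multipliers converge, and that the
limit points are optimal. Thus the infinite product, the summation of errors, the limit in monotone inclusions, and
the quasi-Fej\'er argument all disappear, and no convergence theorem is quoted.

The work closest to ours in technique is that of Zaupa and Johansson \cite[Theorems~4.2--4.4]{ZaupaJohansson} on
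strongly convex quadratic programs with box constraints. The error identity that we use, its diagonalisation, and
the estimate for the projection all appear there; see also \cite{Ghadimi} for a spectral analysis with a fixed
penalty. Zaupa and Johansson deduce that an iteration is a strict contraction, which outweighs sufficiently slow
penalty updates. That argument does not apply to ellipsoids: half of the eigenvalues of our Hessian are zero, their
contraction factor becomes $1$, and the solution need not be unique. The weighted mean estimate replaces the
contraction and requires no definiteness. The idea of paying for a change of the stepsize with a surplus in the
descent inequality also underlies the accelerated method of Davis and Yin \cite{DavisYin}, and our passage from a
subsequence to the whole sequence is the classical Fej\'er argument \cite[Chapter~5]{BauschkeCombettes}.

Section~\ref{sect:Convex} deals with the convex case. The method is recalled in
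Subsection~\ref{subsect:MethodConvex}, and the main theorem is proved in Subsection~\ref{subsect:AnalysisConvex}.
In Section~\ref{sect:Nonconvex} we simplify the proofs of the other two convergence results of \cite{Dolgopolik},
which concern the distance between the boundaries of ellipsoids.

\section{The distance between ellipsoids: the convex case}
\label{sect:Convex}

Let $z_1, z_2 \in \mathbb{R}^d$, let $Q_1, Q_2$ be symmetric positive definite matrices of order $d$, and put
\[
  \mathcal{E}_i = \big\{ x_i \in \mathbb{R}^d \bigm| \langle x_i - z_i, Q_i (x_i - z_i) \rangle \le 1 \big\},
  \quad i \in \{ 1, 2 \}.
\]
We consider the problem
\begin{equation} \label{prob:Convex}
  \min \: f(x) = \frac{1}{2} \| x_1 - x_2 \|^2 \quad \text{subject to} \quad
  x = (x_1, x_2) \in \mathcal{E}_1 \times \mathcal{E}_2,
\end{equation}
where $\| \cdot \|$ is the Euclidean norm. Denote $S = \diag(Q_1^{1/2}, Q_2^{1/2})$ and
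$c = (Q_1^{1/2} z_1, Q_2^{1/2} z_2)$, and let $Y \subset \mathbb{R}^{2d}$ be the product of two closed unit balls of
$\mathbb{R}^d$. The constraint then becomes $Sx - y = c$, $y \in Y$, and the KKT conditions for a triplet
$(x^*, y^*, \lambda^*)$ are
\begin{equation} \label{eq:KKT}
  \nabla f(x^*) = S \lambda^*, \qquad S x^* - c = y^* \in Y, \qquad
  \langle \lambda^*, y - y^* \rangle \ge 0 \quad \forall y \in Y.
\end{equation}
They hold if and only if the three residuals
\[
  R_x = \nabla f(x) - S \lambda, \qquad R_y = y - \proj_Y(y - \lambda), \qquad R_c = Sx - y - c
\]
vanish at $(x^*, y^*, \lambda^*)$. Here $\proj_Y$ is the Euclidean projection onto $Y$.

\subsection{The alternating direction method of multipliers}
\label{subsect:MethodConvex}

We recall \cite[Algorithm~2]{Dolgopolik}. Its parameters are $y^0, \lambda^0 \in \mathbb{R}^{2d}$, $\tau_0 > 0$,
$\eta \in (0, 1)$, a sequence $\{ \alpha_n \} \subset [0, +\infty)$, and a tolerance $\varepsilon \ge 0$. For
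$n = 0, 1, \ldots$ one computes\footnote{In \cite{Dolgopolik} the point $x^{n+1}$ is found from a linear system by
the Cholesky decomposition. The listings there have a misprint in the second block of the right-hand side
($y_1^n + c_1$ for $y_2^n + c_2$). We follow the definition of $x^{n+1}$ given in the text of that paper.}
\begin{align}
  x^{n+1} &= \argmin_{x \in \mathbb{R}^{2d}}
  \Big\{ f(x) - \langle \lambda^n, Sx \rangle + \frac{\tau_n}{2} \| Sx - y^n - c \|^2 \Big\}, \label{eq:StepX} \\
  y^{n+1} &= \proj_Y(v^n), \quad \text{where} \quad v^n = S x^{n+1} - c - \lambda^n / \tau_n, \label{eq:StepY} \\
  \lambda^{n+1} &= \lambda^n - \tau_n (S x^{n+1} - y^{n+1} - c), \label{eq:StepLambda}
\end{align}
and evaluates the residuals at $(x^{n+1}, y^{n+1}, \lambda^{n+1})$. The method stops if
$\| R_x \| + \| R_y \| + \| R_c \| < \varepsilon$. Otherwise it continues with
\begin{equation} \label{eq:StepTau}
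  \tau_{n+1} = \begin{cases}
    (1 + \alpha_n) \tau_n, & \text{if } \| R_x \| < \eta \| R_c \|, \\
    (1 + \alpha_n)^{-1} \tau_n, & \text{if } \| R_c \| < \eta \| R_x \|, \\
    \tau_n, & \text{otherwise.}
  \end{cases}
\end{equation}
The choice $\alpha_n \equiv 0$ gives the method with a fixed penalty \cite[Algorithm~1]{Dolgopolik}.

It is convenient to put
\[
  t_n = 1 / \tau_n, \qquad u^n = S x^n - c, \qquad
  \varphi(u) = f\big( S^{-1}(u + c) \big) = \frac{1}{2} \langle u + c, G(u + c) \rangle.
\]
The constant matrix $G = S^{-1} (\nabla^2 f) S^{-1}$ is symmetric and positive semidefinite, one has
$\nabla f(x) = S \nabla \varphi(Sx - c)$, and problem \eqref{prob:Convex} amounts to minimising $\varphi$ on $Y$.
In this notation the stationarity condition for \eqref{eq:StepX} and the update \eqref{eq:StepLambda} read
\begin{gather}
  u^{n+1} + t_n \nabla \varphi(u^{n+1}) = y^n + t_n \lambda^n, \label{eq:A} \\
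  v^n = u^{n+1} - t_n \lambda^n = y^{n+1} - t_n \lambda^{n+1}. \label{eq:B}
\end{gather}

\subsection{Analysis of the method}
\label{subsect:AnalysisConvex}

The following statement is \cite[Theorem~1]{Dolgopolik}.

\begin{theorem} \label{th:Convex}
Let $\sum_{n = 0}^{\infty} \alpha_n < +\infty$, the other parameters being arbitrary. Then method
\eqref{eq:StepX}--\eqref{eq:StepTau} is well-defined. If $\varepsilon > 0$, it stops after finitely many iterations.
If $\varepsilon = 0$, the sequence $\{ (x^n, y^n, \lambda^n) \}$ converges to a triplet $(x^*, y^*, \lambda^*)$
satisfying \eqref{eq:KKT}, and $x^*$ is a globally optimal solution of problem \eqref{prob:Convex}.
\end{theorem}

\begin{proof}
The method is well-defined, since $\tau_n > 0$ and so the Hessian $\nabla^2 f + \tau_n S^2$ in \eqref{eq:StepX} is
positive definite. The residuals are continuous and vanish at KKT points, so it suffices to treat the case
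$\varepsilon = 0$. Since $|\ln \tau_{n+1} - \ln \tau_n| \le \alpha_n$, the sequence $\{ t_n \}$ has a finite limit
$t > 0$.

Let $y^*$ be any minimiser of $\varphi$ on the compact convex set $Y$, and put $\lambda^* = \nabla \varphi(y^*)$ and
$x^* = S^{-1}(y^* + c)$. Then $x^*$ solves \eqref{prob:Convex} and conditions \eqref{eq:KKT} hold. Denote
\[
  a^n = y^n - y^*, \qquad b^n = \lambda^n - \lambda^*, \qquad
  V_n = \| a^n \|^2 + t_{n-1}^2 \| b^n \|^2, \qquad n \ge 1.
\]
By \eqref{eq:B}, the point $y^{n+1}$ is the projection of $y^{n+1} - t_n \lambda^{n+1}$ onto $Y$. Together with
\eqref{eq:KKT} this gives $\langle \lambda^{n+1}, a^{n+1} \rangle \le 0 \le \langle \lambda^*, a^{n+1} \rangle$.
Hence $\langle a^{n+1}, b^{n+1} \rangle \le 0$, that is,
\begin{equation} \label{eq:Projection}
  V_{n+1} \le \| a^{n+1} - t_n b^{n+1} \|^2.
\end{equation}
Subtracting $y^* + t_n \lambda^*$ from \eqref{eq:A} gives $(I + t_n G)(u^{n+1} - y^*) = a^n + t_n b^n$, and so, by
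\eqref{eq:B},
\[
  a^{n+1} - t_n b^{n+1} = (I + t_n G)^{-1} (a^n + t_n b^n) - t_n b^n.
\]
Let the subscript $j$ denote coordinates in an orthonormal eigenbasis of $G$, with eigenvalues $g_j \ge 0$. The
$j$th coordinate of the right-hand side is the weighted mean
\[
  (1 - \theta_{nj}) a_j^n + \theta_{nj} (- t_n b_j^n), \qquad \theta_{nj} = \frac{t_n g_j}{1 + t_n g_j} \in [0, 1),
\]
whose square is at most $(1 - \theta_{nj}) (a_j^n)^2 + \theta_{nj} t_n^2 (b_j^n)^2$. Therefore
\eqref{eq:Projection} yields
\begin{equation} \label{eq:Descent}
  V_n - V_{n+1} \ge \sum_{j = 1}^{2d} \theta_{nj} (a_j^n)^2
  + \sum_{j = 1}^{2d} \big( t_{n-1}^2 - \theta_{nj} t_n^2 \big) (b_j^n)^2.
\end{equation}
The coefficient of $(b_j^n)^2$ tends to $t^2 / (1 + t g_j) > 0$. The coefficient of $(a_j^n)^2$ is nonnegative and
has a positive limit if $g_j > 0$. Thus $\{ V_n \}$ is eventually nonincreasing, hence convergent, and every term
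on the right-hand side of \eqref{eq:Descent} tends to zero. It follows that $b^n \to 0$ and $G a^n \to 0$.

Let $\overline{y} \in Y$ be a limit point of $\{ y^n \}$. Then $G(\overline{y} - y^*) = 0$, so
$\varphi(\overline{y}) = \varphi(y^*)$. As the minimiser $y^*$ was arbitrary, we may take $y^* = \overline{y}$ above.
The convergent sequence $\{ V_n \}$ then has a subsequence tending to zero, whence $V_n \to 0$ and $y^n \to y^*$.
Finally, $\lambda^n \to \lambda^*$ and \eqref{eq:B} give
$u^{n+1} = y^{n+1} + t_n (\lambda^n - \lambda^{n+1}) \to y^*$, that is, $x^n \to x^*$.
\end{proof}

\begin{remark}
Rule \eqref{eq:StepTau} and the summability of $\{ \alpha_n \}$ were used only to show that $\{ \tau_n \}$ has a
finite positive limit. The theorem therefore holds for every sequence of positive penalty parameters with such a
limit, even if $\sum_n |\tau_{n+1} - \tau_n| = +\infty$.
\end{remark}

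\section{The distance between ellipsoids: the nonconvex case}
\label{sect:Nonconvex}

Now let each $x_i$ in \eqref{prob:Convex} be restricted to the boundary of $\mathcal{E}_i$. We keep the notation
$S$, $c$, $\varphi$, $t_n$, $u^n$, $v^n$. The subscript $i \in \{ 1, 2 \}$ refers to the two $d$-dimensional blocks
of a vector. The KKT conditions for this problem are
\begin{equation} \label{eq:KKT_Nonconvex}
  \nabla f(x^*) = S \lambda^*, \qquad S x^* - c = y^*, \qquad
  \| y_i^* \| = 1, \quad \lambda_i^* \in \mathbb{R} y_i^*, \quad i \in \{ 1, 2 \}.
\end{equation}
The second and the third of them express the feasibility of $(x^*, y^*)$.

\subsection{The alternating direction method of multipliers}

The method analysed in \cite[Section~3.2]{Dolgopolik} retains steps \eqref{eq:StepX} and \eqref{eq:StepLambda}. In
place of \eqref{eq:StepY} it sets $y_i^{n+1} = v_i^n / \| v_i^n \|$, and takes an arbitrary unit vector if
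$v_i^n = 0$. To state the penalty rule, fix $\beta > 1$ and $\eta \in (0, 1)$ and denote
\[
  p^n = u^{n+1} - y^n, \qquad q^n = u^{n+1} - y^{n+1}.
\]
One has $\tau_1 = \tau_0$. For $n \ge 1$ one puts $\tau_{n+1} = \tau_n$ if
\begin{equation} \label{eq:Test}
  \| p_i^n \| \le \eta \| p_i^{n-1} \|, \qquad \| q_i^n \| \le \eta \| q_i^{n-1} \| \qquad \forall i \in \{ 1, 2 \},
\end{equation}
and $\tau_{n+1} = \beta \tau_n$ otherwise. This is the rule for which convergence results are stated in
\cite{Dolgopolik}. We make no claim about the heuristic rule used in the numerical experiments of that paper.

\subsection{Analysis of the method}

Let $\{ (x^n, y^n, \lambda^n) \}$ be an infinite sequence generated by this method. Identities \eqref{eq:A} and
\eqref{eq:B} remain valid, since they do not depend on how $y^{n+1}$ is chosen. Whether or not $v_i^n$ vanishes, one
has $v_i^n = \| v_i^n \| y_i^{n+1}$, and \eqref{eq:B} gives $t_n \lambda_i^{n+1} = (1 - \| v_i^n \|) y_i^{n+1}$.
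Consequently,
\begin{equation} \label{eq:Collinear}
  \| y_i^n \| = 1, \qquad \lambda_i^n = \langle \lambda_i^n, y_i^n \rangle y_i^n
  \qquad \forall n \ge 1, \quad i \in \{ 1, 2 \}.
\end{equation}
Thus the last two conditions in \eqref{eq:KKT_Nonconvex} hold at every limit point. This observation replaces the
separate treatment of the case $v_i^n = 0$ in \cite{Dolgopolik}, including Lemma~1 there. The rest of the two proofs
below condenses the arguments given for \cite[Theorem~2 and Proposition~1]{Dolgopolik}.

\begin{theorem}
If the sequence $\{ \tau_n \}$ is bounded, then there exist a triplet $(x^*, y^*, \lambda^*)$ satisfying
\eqref{eq:KKT_Nonconvex} and a constant $M > 0$ such that
\[
  \max \big\{ \| x^n - x^* \|, \| y^n - y^* \|, \| \lambda^n - \lambda^* \| \big\} \le M \eta^n
  \qquad \forall n \ge 1.
\]
\end{theorem}

\begin{proof}
The penalty is increased only finitely many times, so \eqref{eq:Test} holds for all large $n$, and both $p^n$ and
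$q^n$ are $O(\eta^n)$. Hence $y^{n+1} - y^n = p^n - q^n = O(\eta^n)$, and summing a geometric series gives
$y^n = y^* + O(\eta^n)$ for some $y^*$. Since $\nabla \varphi$ is affine, the definition of $p^n$ and \eqref{eq:A}
yield
\[
  u^{n+1} = y^n + p^n = y^* + O(\eta^n), \qquad
  \lambda^n = \nabla \varphi(u^{n+1}) + \tau_n p^n = \nabla \varphi(y^*) + O(\eta^n).
\]
This is the required estimate with $x^* = S^{-1}(y^* + c)$ and $\lambda^* = \nabla \varphi(y^*)$. These two
equalities give the first two conditions in \eqref{eq:KKT_Nonconvex}, and \eqref{eq:Collinear} gives the others.
\end{proof}

\begin{proposition}
If $\{ \tau_n \}$ is unbounded and $\{ \lambda^n \}$ is bounded, then $\{ (x^n, y^n) \}$ is bounded and its limit
points are feasible. Furthermore, conditions \eqref{eq:KKT_Nonconvex} hold at every limit point of
$\{ (x^n, y^n, \lambda^n) \}$ if and only if $\tau_n \| y^{n+1} - y^n \| \to 0$.
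\end{proposition}

\begin{proof}
The sequence $\{ \tau_n \}$ is nondecreasing, so $t_n \to 0$. By \eqref{eq:B},
\[
  S x^{n+1} - c - y^{n+1} = t_n (\lambda^n - \lambda^{n+1}) \to 0.
\]
In view of \eqref{eq:Collinear}, the sequence $\{ (x^n, y^n, \lambda^n) \}$ is bounded and its limit points satisfy
all conditions in \eqref{eq:KKT_Nonconvex}, except possibly the first. By compactness, the first condition holds at
every limit point if and only if $\nabla f(x^n) - S \lambda^n \to 0$. It remains to note that $S$ is invertible and
that \eqref{eq:A} and \eqref{eq:B} give $\nabla f(x^{n+1}) - S \lambda^{n+1} = \tau_n S (y^n - y^{n+1})$.
\end{proof}

\section{Conclusions}

All convergence results of \cite{Dolgopolik} follow by elementary means from identities \eqref{eq:A} and
\eqref{eq:B}. In the convex case the proof rests on the single estimate \eqref{eq:Descent}, which treats disjoint,
touching, and overlapping ellipsoids alike and yields convergence whenever the penalty parameters have a finite
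positive limit. In the nonconvex case each multiplier $\lambda_i^n$ is a multiple of $y_i^n$ from the first iteration
onwards, so degenerate projections need no special attention.

\end{document}
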